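# IMPLICIT EULER APPROXIMATION OF UNBOUNDED ONE-SIDED LIPSCHITZIAN DIFFERENTIAL INCLUSIONS: THE EXCEPTIONAL ROLE OF $W^{1,2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit Euler scheme for autonomous differential inclusions whose right-hand sides are relaxed one-sided Lipschitzian, continuous in the Painlevé–Kuratowski sense, and have closed convex, possibly unbounded values. For each $p\in(1,\infty)$ with $p\ne2$, we construct such an inclusion in $\mathbb R^6$ and a trajectory in $W^{1,p}$ such that every sequence of discrete trajectories converging to it uniformly is unbounded in $W^{1,p}$. One continuously differentiable trajectory serves all $p>2$. In contrast, every trajectory in $W^{1,2}$ is a strong $W^{1,2}$-limit of discrete ones. We also show that the worst-case growth of the $L^p$-norm of the velocity under approximation with $k$ steps has the exact order $k^{|1/2-1/p|}$.

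## 1. Introduction and Problem Formulation

Consider the Bolza problem $(P)$:
$$\text{minimize }\ J[x]:=\varphi(x(1))+\int_0^1f(x(t),\dot x(t),t)\,dt\tag{1.1}$$
over absolutely continuous arcs $x\colon[0,1]\to\mathbb R^d$ satisfying
$$\dot x(t)\in F(x(t))\ \text{ a.e.},\qquad x(0)=x_0.\tag{1.2}$$
For $k\in\mathbb N$ put $h:=1/k$ and $t_j:=jh$. A *discrete trajectory* $x^k$ is the piecewise linear interpolant of a solution $x_0,\dots,x_k$ to the *implicit Euler scheme*
$$v_j:=\frac{x_j-x_{j-1}}h\in F(x_j),\qquad j=1,\dots,k.\tag{1.3}$$

The method of discrete approximations developed in [10] deals with *intermediate local minimizers of rank $p$*, that is, local minimizers of $(P)$ in $W^{1,p}$. Its first step is to approximate a given trajectory in this norm by discrete ones. For the explicit scheme this was done in [10] under Lipschitz continuity and in [8] under a modified one-sided Lipschitz condition. Under Donchev's weaker *relaxed one-sided Lipschitzian* (ROSL) condition [6], uniform approximation is known for both the explicit [7] and the implicit [3] schemes; see also [1, 13]. These works concern bounded velocity sets.

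The closest earlier work is that of Mordukhovich and Tian [11]. They treat $W^{1,2}$-approximation via (1.3) for uniformly bounded ROSL mappings that are also locally Lipschitzian or locally graph-convex. The uniform bound makes all finite ranks equivalent, which allows them to take $p=2$. They point out that this bound excludes models such as the controlled sweeping process [5], where controls become state variables with unrestricted velocities.

We determine how far such results extend when the bound is removed. It turns out that the choice of rank then decides the matter. For $1<p<\infty$ and autonomous ROSL mappings that are Painlevé–Kuratowski continuous and have closed convex values, *all $W^{1,p}$ trajectories admit strong $W^{1,p}$-approximation via (1.3) if and only if $p=2$.*

Section 2 contains the preliminaries. Section 3 gives the positive results against which our lower bounds are measured: estimates involving no bound on $F$, and strong approximation for $p=2$. Their proofs use the numerical dissipation of the scheme, as in the error analysis for monotone operators [12], together with random sampling times, as in [9].

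Sections 4 and 5 contain the main results. In Section 4 we show that the factor $k^{|1/2-1/p|}$ in the velocity estimate is optimal, using examples that depend on $k$. In Section 5 we construct, for each $p\ne2$, a single inclusion for which approximation fails on all sufficiently fine uniform grids. This produces a gap between the optimal values of a Bolza problem and of its discretizations. For $p>2$ the minimizer is of class $C^1$, unlike the singular minimizers behind the classical Lavrentiev obstruction to numerical methods [2]. Section 6 lists the remaining questions.

## 2. Basic Definitions and Preliminaries

We write $\mathbb B$ for the closed unit ball, $\|\cdot\|_p$ for the norm of $L^p[0,1]$, and $I_j:=(t_{j-1},t_j]$. Throughout the paper,
$$1<p<\infty,\qquad q:=\min\{p,2\},\qquad q':=q/(q-1).$$

**Definition 2.1 (ROSL condition).** A mapping $F\colon\mathbb R^d\rightrightarrows\mathbb R^d$ is *ROSL with constant $l$* if for all $x,\hat x$ and $w\in F(\hat x)$ there is $v\in F(x)$ with $\langle v-w,x-\hat x\rangle\le l|x-\hat x|^2$.

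Our standing assumptions are as follows.

**(A1)** $F$ has nonempty closed convex values and is ROSL with a constant $l\ge0$.

**(A2)** $F$ is continuous in the Painlevé–Kuratowski sense: its graph is closed, and $\operatorname{dist}(w,F(x))\to0$ as $x\to\hat x$ whenever $w\in F(\hat x)$.

For locally bounded mappings, (A2) is the usual Pompeiu–Hausdorff continuity. The next lemma adapts the solvability results of Beyn and Rieger [3, 4] to unbounded values.

**Lemma 2.2 (anchored steps).** *Assume* (A1), (A2), *and $8lh\le1$. Given $x_{j-1}$ and a pair $(\hat x,w)$ with $w\in F(\hat x)$, there is a solution $x_j$ of* (1.3) *such that*
$$\langle v_j-w,x_j-\hat x\rangle\le l|x_j-\hat x|^2.\tag{2.1}$$
*Such a step, called anchored at $(\hat x,w)$, satisfies for every $c\in\mathbb R^d$*
$$(1-4lh)|x_j-c|^2+\tfrac12h^2|v_j-w|^2\le|x_{j-1}+hw-c|^2+3|c-\hat x|^2.\tag{2.2}$$

**Proof.** Choose $R>0$ with $(1-lh)R^2>|x_{j-1}+hw-\hat x|R+h$, and let $\pi$ be the projection onto $D:=\hat x+R\mathbb B$. Fix $\epsilon\in(0,1)$. By (A1), (A2), and compactness, there is $M$ such that
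$$G(x):=\{v\in F(x)\cap M\mathbb B\mid\langle v-w,x-\hat x\rangle\le l|x-\hat x|^2+\epsilon\}$$
is nonempty for all $x\in D$. This mapping has convex values and a closed graph. Kakutani's theorem yields $x=x_{j-1}+hv$ with $v\in G(\pi x)$. If $x\notin D$, then
$$R^2\le\langle x-\hat x,\pi x-\hat x\rangle\le|x_{j-1}+hw-\hat x|R+h(lR^2+1),$$
contrary to the choice of $R$. Thus $x\in D$, and a limit point as $\epsilon\downarrow0$ satisfies (1.3) and (2.1).

Put $e:=x_j-c$, $\beta:=c-\hat x$, and $\rho:=h(v_j-w)$. By (2.1),
$$|e-\rho|^2\ge|e|^2+|\rho|^2+2\langle\rho,\beta\rangle-2lh|e+\beta|^2\ge(1-4lh)|e|^2+\tfrac12|\rho|^2-3|\beta|^2,$$
which is (2.2). $\triangle$

Our examples use two elementary facts. First, as in [5], we include a variable with unrestricted velocity:
$$F(u,Y)=\mathbb R\times G(u,Y).\tag{2.3}$$
We call $u$ the *clock*. If each $G(u,\cdot)$ satisfies (A1) with $l=0$, then so does $F$. Indeed, at two points with different values of $u$, the ROSL inequality is met by a suitable clock velocity.

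Second, an implicit rotation step in $\mathbb C=\mathbb R^2$ loses radius. If $\zeta=\zeta'+i\vartheta(\zeta-c)$ with $\vartheta\in\mathbb R$, then
$$|\zeta'-c|^2=(1+\vartheta^2)|\zeta-c|^2=|\zeta-c|^2+|\zeta-\zeta'|^2.\tag{2.4}$$

## 3. Approximation without Uniform Boundedness

In this section (A1) and (A2) hold, $\bar x$ is a trajectory of (1.2), and $w:=\dot{\bar x}$. A step is *anchored at time $\tau$* if it is anchored at $(\bar x(\tau),w(\tau))$. This is possible for almost every $\tau$.

**Theorem 3.1 (estimates free of velocity bounds).** *If $\bar x\in W^{1,p}$ and $k\ge8l$, then there is a discrete trajectory with*
$$\|x^k-\bar x\|_\infty\le Ck^{-1/q'}\|w\|_p,\qquad\|\dot x^k\|_p\le Ck^{|1/2-1/p|}\|w\|_p,\tag{3.1}$$
*where $C$ depends only on $l$.*

**Proof.** We may assume that $D:=h^{1/q'}\|w\|_q>0$. Put $E:=\{t\mid|w(t)|>2D/h\}$ and $\ell_j:=\int_{I_j}|w|$. The Chebyshev and Hölder inequalities give
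$$|E|\le\frac h2,\qquad\int_E|w|\le D,\qquad h\int_{[0,1]\setminus E}|w|^2\le2D^2,\qquad\sum_j\ell_j^2\le D^2.$$
Let $e_j:=x_j-\bar x(t_j)$, and suppose that $x_{j-1}$ has been constructed. For $\tau$ uniformly distributed on $I_j\setminus E$, put $\alpha:=hw(\tau)-\int_{I_j}w$. Then
$$|\mathbb E\alpha|=\Big|\frac{|I_j\cap E|}{|I_j\setminus E|}\int_{I_j\setminus E}w-\int_{I_j\cap E}w\Big|\le2\int_{I_j\cap E}|w|=:m_j.$$
Anchor the step at a time $\tau$ for which $|e_{j-1}+\alpha|^2+h^2|w(\tau)|^2$ does not exceed its mean. By (2.2) with $c=\bar x(t_j)$,
$$(1-4lh)|e_j|^2+\tfrac13h^2|v_j|^2\le|e_{j-1}|^2+2m_j|e_{j-1}|+6h\int_{I_j\setminus E}|w|^2+5\ell_j^2.$$
For $M:=\max_j|e_j|$, the discrete Gronwall inequality gives $M^2\le C(DM+D^2)$, so $M\le CD$. Summing over $j$ then yields $\sum_jh^2|v_j|^2\le CD^2$. Consequently,
$$\|x^k-\bar x\|_\infty\le CD,\qquad\|\dot x^k\|_2\le Ck^{1/q-1/2}\|w\|_q.$$
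This proves (3.1) for $p\le2$. For $p>2$, use also $\|\dot x^k\|_p\le k^{1/2-1/p}\|\dot x^k\|_2$, which holds for step functions on the grid. $\triangle$

**Theorem 3.2 (strong approximation of rank two).** *If $\bar x\in W^{1,2}$, then there are discrete trajectories $x^k$, defined for all large $k$, that converge to $\bar x$ in the norm of $W^{1,2}$.*

**Proof.** Since $L^2$ is a Hilbert space, it suffices to achieve uniform convergence and $\limsup\|\dot x^k\|_2\le\|w\|_2$. Fix a large integer $N$, then $\psi\in C^1$ with $\|w-\psi\|_2\le\epsilon\le1/N$, and let $k$ be large. Below, $C$ depends only on $l$ and $\|w\|_2$, while $C_N$ may also depend on $N$. For $0\le\theta\le1$ define
$$Z_m(\theta):=\bar x(t_m)-\big(\theta-\tfrac12\big)\int_{I_{m+1}}w-\tfrac h2\psi(t_m).$$

We construct the steps in groups indexed by $m=0,N,2N,\dots$ with $m+N<k$. A group starts from a point $x$ and a phase $\theta$, initially $x_0$ and $1/2$. Put $e:=x-Z_m(\theta)$.

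Draw independently $\theta'$ uniformly from $(0,1)$ and $\sigma\in\{-1,1\}$ with mean $\theta-1/2$. In the list $t_{m+1}-\theta'h,\dots,t_{m+N}-\theta'h$, delete the first entry if $\sigma=-1$ and write it twice if $\sigma=1$. Call the resulting times $\tau_1,\dots,\tau_{N+\sigma}$, and set
$$c_i:=Z_{m+N}(\theta')-h\sum_{i'>i}w(\tau_{i'}),\qquad\alpha:=Z_m(\theta)-c_0,$$
$$R:=\sum_{i\ge1}\big(3|c_i-\bar x(\tau_i)|^2+h^2|w(\tau_i)-\psi(t_m)|^2\big).$$
The mean of $h\sum_iw(\tau_i)$ is $\bar x(t_{m+N})-\bar x(t_m)+(\theta-\frac12)\int_{I_{m+1}}w$. Hence $\mathbb E\alpha=\frac h2(\psi(t_{m+N})-\psi(t_m))$, and
$$2\langle e,\mathbb E\alpha\rangle\le Nh|e|^2+Nh^3\|\dot\psi\|_\infty^2.\tag{3.2}$$

The vectors $\alpha$ and $c_i-\bar x(\tau_i)$ depend linearly on $(w,\psi)$. If both functions equal the constant $\psi(t_m)$, then $\alpha=(\sigma+\theta'-\theta)h\psi(t_m)$. In that case all $c_i-\bar x(\tau_i)$ vanish except at most one, which equals $-h\psi(t_m)$. Subtract this constant case and put $\tilde w:=w-\psi(t_m)$. Each remainder is bounded by a constant multiple of
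$$\int_{t_m}^{t_{m+N+1}}|\tilde w|+h\sum_i|\tilde w(\tau_i)|+Nh^2\|\dot\psi\|_\infty.$$
Therefore
$$\mathbb E(|\alpha|^2+R)\le Ch^2|\psi(t_m)|^2+C_N\Big(h\int_{t_m}^{t_{m+N+1}}|w-\psi|^2+h^4\|\dot\psi\|_\infty^2\Big).\tag{3.3}$$

Choose an outcome for which all $\tau_i$ are admissible anchoring times and $|e+\alpha|^2+R$ does not exceed its mean. Perform the steps anchored at these times, and pass $\theta'$ to the next group, whose error we denote by $e'$. Applying (2.2) with $c=c_i$ and using (3.2) and (3.3), we obtain
$$(1-4lh)^{N+1}\Big(|e'|^2+\tfrac13h^2\sum_i|v_i-\psi(t_m)|^2\Big)\le(1+Nh)|e|^2+r_m,$$
where $\sum_mr_m\le h(C/N+C_N\epsilon^2+o(1))$.

Take $\epsilon$ with $C_N\epsilon^2\le1/N$. Gronwall's inequality and summation give $|e|^2\le Ch/N$ for all groups and $h\sum_m\sum_i|v_i-\psi(t_m)|^2\le C/N$. Since each group has at most $N+1$ steps,
$$h\sum_j|v_j|^2\le\|w\|_2^2+CN^{-1/2}.\tag{3.4}$$
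The group with index $m$ starts at a time within $1/N$ of $t_m$, and at a point within $o(1)$ of $\bar x(t_m)$.

We have constructed at least $(1-2/N)k$ steps. If there are more than $k$, discard the excess. If there are fewer, choose the slowest of the last $\lceil k/\sqrt N\rceil$ steps. Its velocity $v$ satisfies $|v|^2\le C\sqrt N$. Discard the later steps and continue up to step $k$, anchoring each new step at the preceding pair $(x_j,v_j)$.

By (2.1) we have $|v_{j+1}|\le|v_j|/(1-lh)$, so the new speeds are at most $(1+CN^{-1/2})|v|$. The new steps outnumber the discarded ones by at most $2k/N$. Hence (3.4) persists with a larger $C$.

Both $x^k$ and $\bar x$ are $\frac12$-Hölder with constant $C$, and so $\|x^k-\bar x\|_\infty\le CN^{-1/4}$. A diagonal argument as $N\to\infty$ completes the proof. $\triangle$

## 4. Sharpness of the Discrete Estimates

Neither exponent in (3.1) can be improved. From now on, all cutoff functions are smooth and take values in $[0,1]$.

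**Theorem 4.1 (optimality of the exponents).** *For each $p\in(1,\infty)$ and $k\ge1000$ there are a mapping $F$ in dimension at most four, satisfying* (A1) *and* (A2) *with $l=0$, and a smooth trajectory with $\|\dot{\bar x}\|_p\le4$, such that every discrete trajectory with $\|x^k-\bar x\|_\infty\le1/8$ satisfies*
$$\|x^k-\bar x\|_\infty\ge\tfrac1{40}k^{-1/q'},\qquad\|\dot x^k\|_p\ge\tfrac1{40}k^{|1/2-1/p|}.$$

**Proof.** We use (2.3) with $G=\{g\}$, $x_0=0$, and $\bar u(t)=t$. Thus $|u_j-t_j|\le1/8$ for all $j$.

*Case $p\ge2$.* Let $Y=(\zeta,a)\in\mathbb C\times\mathbb R$, $r:=k^{-1/2}$, and
$$g_\zeta:=i\omega\chi_1(u)(\zeta-r)-k\chi_2(u)\zeta,\qquad g_a:=\sqrt k\,\chi_3(u).$$
Here $\chi_1=1$ for $u\le1/4$ and $\chi_1=0$ for $u\ge1/2$. The cutoff $\chi_2$ equals $0$ to the left of $W:=[3/4,3/4+k^{-p}]$ and $1$ to its right. The cutoff $\chi_3$ equals $1$ on $W$ and has support of length at most $2k^{-p}$. Choose $\omega\in[\sqrt k,2\sqrt k]$ with $\omega\int_0^1\chi_1\in2\pi\mathbb Z$. Then $\bar\zeta(t)=0$ for $t\ge1/2$, and $\|\dot{\bar x}\|_p\le4$.

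Let $m$ be the first index with $u_m>3/4$, so that $t_{m-1}>1/2$. By (2.4), the distance $|\zeta_j-r|$ does not increase for $j<m$, and each of the first $\lfloor k/8\rfloor$ steps divides it by at least $\sqrt{1+h}$. Hence $|\zeta_{m-1}|\ge r/20$, which gives the first bound. If $u_m\in W$, then $|v_m|\ge\sqrt k$. Otherwise $\zeta_m=\zeta_{m-1}/2$ and $|v_m|\ge\sqrt k/40$. The second bound follows from $\|\dot x^k\|_p\ge h^{1/p}|v_m|$.

*Case $p<2$.* Let $Y=\zeta\in\mathbb C$, $M:=k^{1/p}$, and
$$g:=M(\chi_1(u)+i\chi_2(u))+i\sqrt k\,\chi_3(u)(\zeta-\zeta^*),\qquad\zeta^*:=M\int(\chi_1+i\chi_2).$$
Here $\chi_1$ is supported in $[0,h/2]$ and equals $1$ on the support of $\chi_2$, with $\int\chi_2\ge h/4$. Further, $\chi_3=0$ for $u\le1/2$ and $\chi_3=1$ for $u\ge5/8$. Then $\bar\zeta(t)=\zeta^*$ for $t\ge h$, and $\|\dot{\bar x}\|_p\le4$.

Up to $m:=\lfloor k/4\rfloor$ only the first term of $g$ acts, and afterwards only the second. Either $\operatorname{Im}\zeta_m=0$ or $\operatorname{Re}\zeta_m\ge Mh$. In both cases $|\zeta_m-\zeta^*|\ge Mh/4$, which gives the first bound. By (2.4),
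$$|\zeta_j-\zeta^*|\ge(1+h)^{-k/2}Mh/4\ge Mh/8\quad\text{for }j\ge m.$$
Thus $|v_j|\ge k^{1/p-1/2}/8$ whenever $t_j\ge3/4$, which gives the second bound. $\triangle$

**Remark 4.2 (bounded versions).** Let $L$ be a Lipschitz constant of $g$ on a bounded open box containing the trajectory. Replace the clock velocities $\mathbb R$ by $[-1-L^2,1+L^2]-L^2u$. The resulting submapping still admits $\bar x$. On the box it is uniformly bounded, Lipschitzian, and ROSL with $l=1/4$, because $-L^2s^2+Lst\le t^2/4$. The lower bounds therefore hold also in the setting of [11], with a velocity bound depending on $k$.

## 5. Failure of Strong Approximation for Other Ranks

**Theorem 5.1 (nonapproximable trajectories).** *Let $p\in(1,\infty)$, $p\ne2$. There are a mapping $F\colon\mathbb R^6\rightrightarrows\mathbb R^6$ satisfying* (A1) *and* (A2) *with $l=0$, and a trajectory $\bar x\in W^{1,p}$, with the following property. For every $\Lambda\ge1$ there are $c>0$ and $k_0$ such that all discrete trajectories with $k\ge k_0$ satisfy*
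$$\|\dot x^k\|_p\le\Lambda\quad\Longrightarrow\quad\|x^k-\bar x\|_\infty\ge c.$$
*For $p>2$, the mapping and the trajectory are independent of $p$, and $\bar x\in C^1[0,1]$.*

We first describe the example and then prove two lemmas about its discrete trajectories.

**Construction.** Write $x=(u,Y)$, where $Y=(y,z)\in\mathbb R^4\times\mathbb R$ and $y=(\zeta,a,\eta)\in\mathbb C\times\mathbb R\times\mathbb R$. Put $x_0=0$ and
$$F(u,Y):=\begin{cases}\mathbb R\times\operatorname{co}\big(\{g(u,Y)\}\cup(u^{-1}\mathbb B\times\{u\})\big),&u>0,\\ \mathbb R\times\mathbb R^4\times\{0\},&u\le0.\end{cases}\tag{5.1}$$
The reference trajectory will follow the field $g$ with $\bar u(t)=t$ and $\bar z=0$. The extra velocities $u^{-1}\mathbb B\times\{u\}$ make $F$ continuous at $u=0$. They allow a discrete trajectory to correct $y$, but each use raises $z$. We design $g$ to force a first use near $u=0$ and then to turn each rise of $z$ into a larger one.

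For an open interval $J$, let $J^\circ$ be its middle third, and let $\chi_J$ be a cutoff compactly supported in $J$ and equal to $1$ on $J^\circ$. The field $g$ vanishes outside the *blocks* $B_n:=(\frac1{n+1},\frac1n)$, $n\ge n_0$, where $n_0$ is large. Components of $g$ not listed below are zero.

Let $\kappa:=(2-p)/80$ if $p<2$ and $\kappa:=1/80$ if $p>2$. The parameters of $B_n$ are
$$\varepsilon:=2^{-n},\quad s:=\varepsilon^\kappa,\quad\delta:=\sqrt\varepsilon\,s^{-4},\quad\lambda:=\sqrt\varepsilon\,s^{-5},\quad P:=\varepsilon s^{-2},\quad K:=\varepsilon^{-2},\quad b:=n^{-12}.$$
We write $A\ll B$ if $A/B$ tends to zero faster than every power of $1/n$. Thus $\sqrt\varepsilon\ll\delta\ll\lambda\ll1$.

Let $\xi$ be one of the coordinates $\operatorname{Re}\zeta,\operatorname{Im}\zeta,a,z$. A *test of $\xi$* on an interval $J$ is the field
$$g:=-\tfrac K2\chi_J(u)\nabla_Y\big(\eta-\sqrt\varepsilon\sin(u/P)(\xi-\bar\xi)\big)^2.\tag{5.2}$$
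Here $\bar\xi$ is the reference value of $\xi$, specified below, which is constant on $J$. Note that $|g_\xi|\le\sqrt\varepsilon|g_\eta|$, so a test barely affects the tested coordinate.

Divide $B_n$, from left to right, into eight equal open intervals $J_1,\dots,J_8$. On $J_1,\dots,J_4$ place tests of $z,\operatorname{Re}\zeta,\operatorname{Im}\zeta,a$, respectively. On $J_6,J_7,J_8$ place tests of $\operatorname{Re}\zeta,a,z$. It remains to define $g$ on $J_5$.

*If $p<2$,* choose an interval $W\subset J_5$ of length $\lambda$ and put
$$g_\zeta:=i\omega\chi_W(u)(\zeta-\lambda),\qquad g_a:=\chi_{W^\circ}(u),\tag{5.3}$$
where $1\le\omega\sqrt{\lambda\varepsilon}\le2$ and $\omega\int\chi_W\in2\pi\mathbb Z$.

*If $p>2$,* divide $J_5$ into $N:=4n^{16}+3$ equal *cells*, each consisting of three open intervals of length $\ell$. Thus $\ell^{-1}=O(n^{18})$. The first interval of each cell carries a test of $a$. The second, say $V$, carries the drift $g_a:=\lambda\chi_V(u)$. The third interval of cell $m$ is denoted by $A_m$ and carries one of the following fields, where $\chi:=\chi_{A_m}$.

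- For odd $m$ it is a *gate*: $g_\zeta:=iK\chi(u)\zeta$ and $g_a:=\tilde\chi(u)/n$. Here $\tilde\chi$ is a cutoff compactly supported in $A_m$ and equal to $1$ on $\{0<\chi<1\}$. We choose $\chi$ steep enough to allow $\int\tilde\chi\le\varepsilon$.
- For $m=2n^{16}+2$ it is the *rotor*: $g_\zeta:=i\omega\chi(u)(\zeta-r)$, where $r:=\sqrt\varepsilon/n$, $1\le\omega\sqrt\varepsilon\le2$, and $\omega\int\chi\in2\pi\mathbb Z$.
- For every other even $m$ it is a *loader*: $g:=-\frac K2\chi(u)\nabla_Y|\zeta-bz|^2$. In particular, $g_z=-b\operatorname{Re}g_\zeta$.

There are $n^{16}$ loaders on each side of the rotor.

**The reference trajectory.** Set $\bar u(t)=t$ and $\bar\eta=\bar z=0$. Outside the tests, $g_a$ depends only on $u$. Let $\bar a(t)$ be its integral over the part of $(0,t)$ outside the tests. Let $\bar\zeta=0$ except on $W$ or on the rotor, where it follows $g_\zeta$ through an integer number of turns. The test fields vanish along this arc, so it solves (1.2).

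For $p>2$ we have $|\dot{\bar Y}|\le2/n$ on $B_n$, whence $\bar x\in C^1[0,1]$. For $p<2$,
$$\int_{B_n}|\dot{\bar\zeta}|^p\le\lambda(\lambda\omega)^p\le4\varepsilon^{(2-p)/4}s^{-10}=4\varepsilon^{(2-p)/8},$$
whence $\bar x\in W^{1,p}$.

**Verification of (A1) and (A2).** Each $g(u,\cdot)$ is either the negative gradient of a convex quadratic function or affine with skew-symmetric linear part. Using the same convex combination in (5.1) at two points with equal $u$, and recalling (2.3), we get (A1) with $l=0$.

Continuity is clear for $u\ne0$. On $B_n$ we have
$$|g_z|\le\gamma_n|g_y|,\qquad\gamma_n:=\sqrt\varepsilon\ \text{ if }p<2,\qquad\gamma_n:=n^{-12}\ \text{ if }p>2.\tag{5.4}$$
Thus every $v\in F(u,Y)$ with $u\in\overline{B_n}$ satisfies $|v_z|\le\gamma_n(|v_y|+n+1)+u$. This proves that the graph is closed at $u=0$. The extra velocities give the other half of (A2).

**Discrete trajectories.** Fix $\Lambda$ and a discrete trajectory with $\|\dot x^k\|_p\le\Lambda$. We may assume that $u_k\ge1/2$, since otherwise its error exceeds $1/2$. All estimates below hold for $n\ge n_1$, where $n_1$ depends only on $p$ and $\Lambda$.

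A step with $u_j>0$ has the form
$$Y_j-Y_{j-1}=G_j+f_j,\qquad G_j=h(1-\theta_j)g(u_j,Y_j),\qquad f_j\in h\theta_j(u_j^{-1}\mathbb B\times\{u_j\}),$$
with $0\le\theta_j\le1$. For a set $S$ of steps, $\Theta(S):=\sum_{j\in S}h\theta_j$ measures the use of the extra velocities. For $u_j\in B_n$,
$$|f_j|\le2nh\theta_j,\qquad f_j^z\ge\frac{h\theta_j}{2n},\qquad\sum_{u_j\in B_n}|G_j|\le\Lambda+2n\le3n.\tag{5.5}$$

A *crossing* of an open interval $J$ is a run of consecutive indices with $u_j\in J$, preceded and followed by indices on opposite sides of $J$. Suppose that $h\le\varepsilon$ and $|J|\ge n^{-19}$. Steps have length at most $\Lambda\varepsilon^{1/q'}\ll|J|$, so the clock cannot pass $J$ without a crossing. By Hölder's inequality, the steps of a crossing with $u_j\in J^\circ$ last in total at least
$$(|J|/(4\Lambda))^{q'}.\tag{5.6}$$
Denote by $\Pi_n$ the first crossing of $B_n$.

**Lemma 5.2 (effect of a test).** *Let $h\le\varepsilon$, and let $S$ be a crossing, in either direction, of an interval $J\subset B_n$ carrying a test of $\xi$. Then either $|\xi_j-\bar\xi|\le\delta$ for some $j\in S$, or*
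$$\Theta(S)\ge\tfrac12\big(|J|/(50\Lambda)\big)^{q'}.$$
*For the seven intervals $J_i$ with $i\ne5$, this bound exceeds $n^{-4q'}$.*

**Proof.** Suppose that $|\xi_j-\bar\xi|>\delta$ on $S$. A step changes $\xi$ by at most $3n\sqrt\varepsilon+2n\varepsilon<\delta$, so $\xi_j-\bar\xi$ has constant sign.

Call a step *regular* if $\theta_j\le1/2$ and $|v_j|\le1/s$. It moves the clock by at most $sP$. If in addition $u_j\in J^\circ$, then (5.2) gives
$$\big|\eta_j-\sqrt\varepsilon\sin(u_j/P)(\xi_j-\bar\xi)\big|\le2(s^{-1}+2n)/K\le\sqrt\varepsilon\,\delta/4.\tag{5.7}$$

The interval $J^\circ$ contains at least $|J|/(20P)$ periods of the form $[2\pi mP,2\pi(m+1)P]$. With each period associate the time interval between the first hits of its endpoints by the interpolated clock during the crossing. These time intervals do not overlap. During each of them the clock sweeps the two intervals of length $P$ centered at the extrema of $\sin(u/P)$ in that period.

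Suppose that both of these intervals are met by regular steps during this time. At the ends of these steps, the sine has opposite signs and absolute value at least $1/2$. By (5.7), $\eta$ then varies by at least $\sqrt\varepsilon\delta/2$ within the time interval. Since the total variation of $\eta$ is at most $\Lambda$, this happens for at most
$$2\Lambda/(\sqrt\varepsilon\delta)=2\Lambda s^2/P\le|J|/(40P)$$
periods.

In each remaining period an interval of length $P$ is swept by nonregular steps. These steps therefore move the clock by at least $|J|/40$ in total. Steps with $|v_j|>1/s$ contribute at most $\Lambda^qs^{q-1}\ll|J|$, so steps with $\theta_j>1/2$ contribute at least $|J|/50$. By Hölder's inequality they last at least $(|J|/(50\Lambda))^{q'}$, which proves the bound. The last assertion follows from $|J_i|\ge n^{-3}$. $\triangle$

**Lemma 5.3 (the block matching the mesh).** *If $\varepsilon/2<h\le\varepsilon$, then $\Theta(\Pi_n)\ge n^{-4q'}$.*

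**Proof.** Suppose the contrary. By Lemma 5.2, every crossing within $\Pi_n$ of an interval $J_i$, $i\ne5$, contains an index at which the tested coordinate is within $\delta$ of its reference value. Choose such indices $j'$ in the first crossing of $J_1$ and $j''$ in the last crossing of $J_8$. Henceforth we consider only the steps $j'<j\le j''$. They include all visits of $\Pi_n$ to $J_2,\dots,J_7$.

Let $\Theta^*$ be the value of $\Theta$ on these steps, and put $\phi:=2n\Theta^*+\delta$. We call the changes of $(\zeta,a,z)$ caused by the $f_j$ and by the tests *perturbations*. By (5.5), the tests contribute at most $3n\sqrt\varepsilon\le\delta$, so all perturbations have total length at most $\phi$. If $\bar a^-$ and $\bar a^+$ are the values of $\bar a$ at the left and right ends of $J_5$, then
$$\begin{aligned}|\zeta|,\ |a-\bar a^-|&\le4\phi&&\text{just before the first visit to }J_5,\\ |\operatorname{Re}\zeta|,\ |a-\bar a^+|&\le4\phi&&\text{at the last visit to }J_5.\end{aligned}\tag{5.8}$$

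*Step 1: the perturbations are small.* We claim that
$$\Theta^*\le7n\delta,\qquad\text{and hence}\qquad\Theta^*\le\phi\ll\lambda.\tag{5.9}$$
Let $\mathcal L$ be the sum of $|G_j^\zeta|$ over the steps in loaders, with $\mathcal L=0$ if $p<2$. Since $|z_{j'}|,|z_{j''}|\le\delta$, estimate (5.5) yields
$$\Theta^*/(2n)\le3\delta+b\mathcal L.\tag{5.10}$$
This proves (5.9) for $p<2$.

Let $p>2$. For a loader step, let $\zeta',z'$ be the coordinates of $Y_{j-1}+f_j$, and put $\rho:=\zeta_j-bz_j$. Then $G_j^\zeta=-\vartheta\rho$ for some $\vartheta\ge0$, and $\zeta'-bz'=(1+\vartheta)\rho+\vartheta b^2\operatorname{Re}\rho$. Therefore
$$|\zeta_j-bz_j|+|G_j^\zeta|\le|\zeta'-bz'|.\tag{5.11}$$
Also $Z:=\max|z_j|\le2\phi+b\mathcal L$.

Distinct intervals $A_m$ are at least $2\ell$ apart. The steps from the first to the last visit to $J_5$ thus split into at most $\Lambda/\ell$ runs, each visiting only one $A_m$. Apart from twice the length of its perturbations, a run increases $|\zeta|$ by at most $2r$ at a gate or the rotor, by (2.4). At a loader the corresponding bound is $2bZ$ minus the run's share of $\mathcal L$, by (5.11). Summing and using (5.8), we get
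$$\mathcal L\le6\phi+\frac{2\Lambda}\ell(r+2b\phi+b^2\mathcal L).$$
Since $b^2/\ell\to0$, $b/\ell=O(n^6)$, and $r\ll\phi$, it follows that $b\mathcal L\le n^{-5}\phi$. Substitution into (5.10) proves (5.9).

*Step 2: conclusion for $p<2$.* Here $\bar a^+-\bar a^-\ge\lambda/9$. Apart from perturbations, $a$ increases only on $W^\circ$, and at speed at most $1$. By (5.8) and (5.9), at least $\lambda/(10h)$ steps have $u_j\in W^\circ$ and $\theta_j\le1/2$.

By (2.4), the rotation in each such step divides $|\zeta-\lambda|$ by at least $(1+h/(8\lambda))^{1/2}$. The product of these factors is at least $161/160$, and no rotation increases that distance. At the last visit to $J_5$ we therefore have
$$|\zeta-\lambda|\le\tfrac{160}{161}\lambda+5\phi.$$
This contradicts $|\operatorname{Re}\zeta|\le4\phi\ll\lambda$. From now on $p>2$.

*Step 3: the intervals $A_m$ are used in order.* Put $\sigma:=(\ell/(4\Lambda))^2$. Since $\Theta^*\ll\sigma$, Lemma 5.2 shows that every crossing of the test in a cell contains an index with $|a_j-\bar a|\le\delta$, where $\bar a$ is the reference value for that test.

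Before first visiting $A_m$, the clock crosses the test of cell $m$ and then its drift interval. Only perturbations can decrease $a$. By (5.6), we have from then on
$$a_j\ge\bar a-\delta-\phi+\lambda(\sigma-\Theta^*)>\bar a+\delta.$$
This test cannot be crossed again, so the clock never returns to the left of cell $m$.

Let $e_m$ be the index just before the first visit to $A_m$. Let $o_m$ be the first index with $\chi_{A_m}(u_j)=1$ and $\theta_j\le1/2$. By (5.6) and $\Theta^*\ll\sigma$, it occurs before the clock first passes $A_m$. Thus
$$e_1<o_1\le e_2<o_2\le\dots\le e_N<o_N.$$
Between $e_m$ and $e_{m+1}$, the pair $(\zeta,z)$ is changed only by the field on $A_m$ and by the $f_j$. The same holds for $m=N$ up to the index $o_N$.

At $o_m$ we have $h(1-\theta_j)K\ge1/(4\varepsilon)$, so (5.5) gives
$$|\zeta_{o_m}|\le12n\varepsilon\ \text{ at a gate},\qquad|\zeta_{o_m}-bz_{o_m}|\le12n\varepsilon\ \text{ at a loader}.\tag{5.12}$$

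*Step 4: a gate can dissipate very little.* We have $\bar a^+-\bar a^-\le\lambda$. A gate step with $0<\chi(u_j)<1$ adds $h(1-\theta_j)/n$ to $a$. By (5.8), all such steps last at most $n(\lambda+9\phi)+\Theta^*$ in total. Steps with $\theta_j>1/2$ last at most $2\Theta^*$.

For a gate $A_m$, the steps $e_m<j\le o_m$ with $G_j^\zeta\ne0$ therefore last at most $2n\lambda$. With sums taken over $e_m<j\le o_m$, Hölder's inequality gives
$$\Big(\sum|G_j^\zeta|^2\Big)^{1/2}\le\sum|f_j|+\Lambda\sqrt\varepsilon\,(2n\lambda)^{1/2-1/p}.$$
By (2.4), $|\zeta_{j-1}|\le|f_j|+(|\zeta_j|^2+|G_j^\zeta|^2)^{1/2}$. Iterating backward from $o_m$ with Minkowski's inequality, we obtain
$$|\zeta_{e_m}|\le2\sum_{e_m<j\le o_m}|f_j|+\nu,\qquad\nu:=12n\varepsilon+\Lambda\sqrt\varepsilon\,(2n\lambda)^{1/2-1/p}.\tag{5.13}$$
The assumption $p>2$ enters here: it ensures that $\varepsilon\le\nu\ll\sqrt\varepsilon$.

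*Step 5: each loader amplifies $z$.* For even $m$ put
$$z^-:=z_{o_{m-1}},\qquad z^+:=z_{o_{m+1}},\qquad\phi_m:=2n\,\Theta(\{j\mid o_{m-1}<j\le o_{m+1}\}).$$
On these steps, $\sum|f_j|\le\phi_m$ and $\sum f_j^z\ge\phi_m/(4n^2)$. By (2.4), (5.12), and (5.13),
$$|\zeta_{e_m}|\le\phi_m+\nu,\qquad|\zeta_{e_{m+1}}|\le2\phi_m+\nu.\tag{5.14}$$

Let $A_m$ be a loader. By (5.14), its net contribution to $\zeta$ has modulus at most $4\phi_m+2\nu$. Its net contribution to $z$ thus has modulus at most $b(4\phi_m+2\nu)$. Gates do not change $z$, and so
$$z^+-z^-\ge\frac{\phi_m}{5n^2}-\nu,\qquad|z_{e_{m+1}}-z^-|\le2\phi_m+\nu.$$
Moreover, (5.11) and (5.12) give $|\zeta_{e_{m+1}}-bz_{e_{m+1}}|\le2\phi_m+\nu$. Together with (5.14), these bounds imply $b|z^-|\le5\phi_m+3\nu$. Consequently,
$$z^+\ge z^-+\alpha|z^-|-2\nu,\qquad\alpha:=\frac b{25n^2}=\frac1{25n^{14}}.\tag{5.15}$$

*Step 6: the rotor starts the growth.* Let $A_m$ be the rotor. At least $\sigma/(2h)$ of its steps have $\chi(u_j)=1$ and $\theta_j\le1/2$. The rotation in each of them divides $|\zeta-r|$ by at least $(1+h/8)^{1/2}$. Hence
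$$|\zeta_{e_{m+1}}-r|\le\frac r{1+\sigma/32}+2\phi_m+\nu.$$
Comparison with (5.14) gives $4\phi_m+2\nu\ge r\sigma/33$. Since $\nu\ll r\sigma$ and the rotor does not change $z$,
$$z^+-z^-\ge\phi_m/(4n^2)\ge6\nu/\alpha.\tag{5.16}$$

We now follow $z$ through the cells, recalling that $|z_j|\le\Lambda$ for all $j$. Inequality (5.15) implies both
$$z^++\frac{2\nu}\alpha\ge(1-\alpha)\Big(z^-+\frac{2\nu}\alpha\Big)\quad\text{and}\quad z^+-\frac{2\nu}\alpha\ge(1+\alpha)\Big(z^--\frac{2\nu}\alpha\Big).$$
By the first of these, after the first $n^{16}$ loaders we have
$$z\ge-2\nu/\alpha-\Lambda e^{-n^2/25}\ge-3\nu/\alpha.$$
By (5.16), $z\ge3\nu/\alpha$ after the rotor. The second inequality, applied to the remaining loaders, gives
$$z_{o_N}\ge(1+\alpha)^{n^{16}}\nu/\alpha\ge e^{n^2/50}2^{-n}>\Lambda.$$
This contradiction proves the lemma. $\triangle$

**Proof of Theorem 5.1.** Let $2^{n_2}\le k<2^{n_2+1}$ with $n_2>n_1$. We show by downward induction that $\Theta(\Pi_n)\ge n^{-4q'}$ for $n_1\le n\le n_2$. The case $n=n_2$ is Lemma 5.3.

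Suppose that the bound holds for $n+1$. The crossing $\Pi_{n+1}$ precedes $\Pi_n$, and $u_j<1/n$ until the end of $\Pi_n$. Steps with $u_j\le0$ leave $z$ unchanged, and $f_j^z\ge0$ for all other steps. By (5.4) and (5.5), every $j\in\Pi_n$ satisfies
$$z_j\ge\frac{(n+1)^{-4q'}}{2(n+1)}-\sum_{m\ge n}3m\gamma_m>\delta.\tag{5.17}$$
Indeed, the sum is exponentially small when $p<2$. When $p>2$ it is $O(n^{-10})$, while the first term has order $n^{-9}$. Lemma 5.2, applied to the test of $z$ on $J_1$, now gives the bound for $n$.

Since $\bar z=0$, inequality (5.17) for $n=n_1$ bounds $\|x^k-\bar x\|_\infty$ from below by a positive number depending only on $p$ and $\Lambda$. The remaining assertions were verified in the construction. $\triangle$

**Corollary 5.4 (gap between optimal values).** *Let $F$ satisfy* (A1) *and* (A2), *and let $\bar x\in W^{1,p}$ be a trajectory. Consider $(P)$ with $J[x]=\int_0^1|\dot x-\dot{\bar x}|^p\,dt$, whose optimal value is zero, and let $V_k$ be the infimum of $J$ over discrete trajectories. If $p=2$, then $V_k\to0$. For every other $p\in(1,\infty)$, there are such $F$ and $\bar x$ with $\liminf_kV_k>0$.*

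**Proof.** The first assertion is Theorem 3.2. For the second, apply Theorem 5.1 with $\Lambda=\|\dot{\bar x}\|_p+1$. Since $\|x^k-\bar x\|_\infty^p\le J[x^k]$, we get $V_k\ge\min\{1,c^p\}$ for all $k\ge k_0$. $\triangle$

## 6. Concluding Remarks

The choice $p=2$ in [11] is a normalization when velocities are bounded. For autonomous inclusions satisfying only (A1) and (A2), it is the sole rank in $(1,\infty)$ at which strong approximation via the implicit Euler scheme always holds. At the other ranks even weak $W^{1,p}$-approximation can fail, since weakly convergent sequences are bounded in norm and converge uniformly.

Three questions remain open. The first is the case $p=1$, where the clock can skip short blocks at negligible cost and our construction does not apply. The second is whether Pompeiu–Hausdorff continuity restores the other ranks for unbounded mappings; the mapping (5.1) lacks this stronger property on the hyperplane $u=0$. The third is the smallest dimension in which Theorem 5.1 holds.
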